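\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\soft}{\mathrm{soft}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sig}{sig}

\begin{document}

\title{An Elementary Proof of the Generalization Bound for Single-Layer Transformer Channel Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chen, Jiang, and Xia stated a bound on the bit-error-rate (BER) generalization gap of the single-layer Error Correction Code Transformer (ECCT). We derive this bound, with its constants, by rounding the weights once and applying Hoeffding's lemma. No entropy integral or symmetrization is needed. The statement as worded, in which the decoder is fixed in advance, is the simplest case of the argument. The stronger reading, in which the bound holds for all hard-decision decoders at once, is false, and we give a counterexample. We prove that it becomes true when the term $4/\sqrt m$ is replaced by the fraction of training bits decoded correctly with a logit in an explicit window around zero. Under a natural normalization, this window is narrower than $10^{-350}$. The same argument recovers the original Rademacher complexity estimate and gives the original bound uniformly for soft decisions, under a condition that the original proof uses implicitly.
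\end{abstract}

\section{Introduction}

Neural channel decoders are trained on finitely many noisy codewords and are then used on fresh ones. Some are obtained by attaching weights to belief propagation \cite{nachmani}. Others use a general network to predict the error pattern from the channel reliabilities and the syndrome \cite{bennatan}. The Error Correction Code Transformer (ECCT) \cite{choukroun} is of the second kind. In both cases, one wants to know how far the true bit-error-rate (BER) can exceed the training BER.

Adiga \emph{et al.} \cite{adiga} studied this question for neural belief propagation through the Rademacher complexity of individual output bits. Zhang \emph{et al.} \cite{zhang} carried that approach over to ECCT. Their main result \cite[Theorem~1]{zhang} concerns one attention layer. Its proof estimates six Lipschitz constants by backpropagation, multiplies six covering numbers, and evaluates Dudley's entropy integral. It then invokes the bit-wise reduction of \cite{adiga}, which rests on the Rademacher generalization theorem and hence on symmetrization and the bounded-differences inequality. This leads to the question: \emph{How little is needed to obtain the same bound, and in what sense does it apply to a trained decoder?}

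Our answer combines known ideas. Applying Hoeffding's inequality on a finite cover is a textbook method \cite[Sec.~14.4]{petersen}. Covers built from Lipschitz dependence on the parameters are used by Long and Sedghi \cite{long}, among others, and in \cite{zhang} itself. The passage from a cover to hard decisions through a margin follows Bartlett \cite{bartlett}. The row-by-row estimate for softmax is that of Edelman \emph{et al.} \cite{edelman}. Our counterexample adapts the classical fact that the functions $\sign\sin(\lambda t)$ shatter arbitrarily large sets; Sontag \cite{sontag} used oscillating activations to similar effect.

This paper makes two contributions. (1) We give a short proof of the bound whose only imported probabilistic result is Hoeffding's lemma. After adjacent linear maps are merged, all output bits belong to one family with four parameter blocks, and we round this family at a single scale. The constant $12$ in the bound pays for a rounding so fine that hard decisions are affected only at near-ties. (2) We show that the unqualified uniform version of the bound is false. For trained decoders, therefore, we prove a corrected statement, and some correction is unavoidable.

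\section{Preliminaries}

\subsection{Problem Statement}

Consider a binary linear code of length $n$ with an $r\times n$ parity-check matrix $\mathbf H$. Let $\mathbf x^s\in\{\pm1\}^n$ be the modulated codeword and $\y\in\mathbb R^n$ the received vector. The training set consists of $m$ independent copies of $(\y,\mathbf x^s)$, whose distribution is arbitrary. We write $\E$ for expectation and $\hat\E$ for the average over the training set. Logarithms are natural, and $\sign(0)=+1$.

A decoder $f$ maps an input $\X$, computed from $\y$, to $n$ real \emph{logits}. Its estimate of $\mathbf x^s[j]$ is $\sign(\y[j])\sign(f(\X)[j])$. Put $\z[j]=\mathbf x^s[j]\sign(\y[j])$. Bit $j$ is wrong exactly when $\sign(f(\X)[j])\ne\z[j]$, so the true BER is
\begin{equation}
\R_\BER(f)=\frac1n\sum_{j=1}^n\E\,\mathbb I\big(\sign(f(\X)[j])\ne\z[j]\big).
\end{equation}
ECCT also produces soft outputs through the sigmoid $\sig(t)=1/(1+e^{-t})$, which is $\frac14$-Lipschitz. The mean probability that these outputs assign to the wrong symbol is the \emph{soft BER},
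\begin{equation}
\R_\soft(f)=\frac1n\sum_{j=1}^n\E\,\sig\big(-\z[j]f(\X)[j]\big).
\end{equation}
The training risks $\hat\R_\BER$ and $\hat\R_\soft$ are defined with $\hat\E$ in place of $\E$.

\subsection{Finite Nets and Concentration}

We need two standard facts, and we include their proofs.

\begin{lemma}\label{lem:net}
Let $K\ge1$. A closed ball of radius $\rho$ in a $k$-dimensional normed space has a subset of at most $K^k$ points such that every point of the ball is within $3\rho/K$ of one of them.
\end{lemma}

\begin{proof}
Put $\epsilon=3/K$. If $\epsilon\ge1$, take the center. Otherwise, take a maximal subset with pairwise distances greater than $\epsilon\rho$. The balls of radius $\epsilon\rho/2$ around its points are disjoint and lie in a ball of radius $(1+\epsilon/2)\rho$. Comparing volumes, there are at most $(1+2/\epsilon)^k\le K^k$ points.
\end{proof}

The second fact is the usual maximal inequality (cf.\ \cite{massart}), averaged over the bit positions.

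\begin{lemma}\label{lem:max}
For $j\le n$ and $k\le N$, let $\Delta_{jk}$ be an average of $m$ independent mean-zero random variables, each confined to an interval of length one. Different $\Delta_{jk}$ may be dependent. Let $Z=\frac1n\sum_j\max_k\Delta_{jk}$. Then $\E Z\le\sqrt{\log N/(2m)}$, and for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
Z\le\sqrt{\frac{\log N}{2m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
\end{lemma}

\begin{proof}
Hoeffding's lemma \cite{hoeffding} states that $\E e^{\lambda Y}\le e^{\lambda^2/8}$ for a mean-zero variable $Y$ confined to an interval of length one. By convexity and independence, for $\lambda>0$,
\[
\E e^{\lambda Z}\le\frac1n\sum_{j,k}\E e^{\lambda\Delta_{jk}}\le Ne^{\lambda^2/(8m)}.
\]
Markov's inequality with $\lambda=4mt$ gives $\Pr(Z>t)\le Ne^{-2mt^2}$ for $t>0$, which implies the tail bound. Jensen's inequality gives $\E Z\le(\log N)/\lambda+\lambda/(8m)$, and we take the infimum over $\lambda$.
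\end{proof}

\section{Main Results}

\subsection{The ECCT Model}

Let $L=n+r$. The magnitudes $|\y|$ and the syndrome form a vector $\tilde\y$ of length $L$. The input $\X\in\mathbb R^{L\times d}$ is obtained by multiplying row $l$ of an embedding matrix $\W_{emb}$ by $\tilde\y[l]$. We write $\X_l$ for row $l$ of $\X$, viewed as a column vector. As in \cite[Definition~3 and Appendix~A]{zhang}, decoders are functions of $\X$, and the embedding is not among the weights that vary over the class.

\begin{definition}[Single-Layer ECCT]
Let $\sigma:\mathbb R\to\mathbb R$ be $L_\sigma$-Lipschitz and act entrywise, and let $\operatorname{Softmax}$ act on rows. The logits of a single-layer ECCT are
\begin{equation}\label{eq:ecct}
f(\X)[j]=\W_{o2}[:,j]^\top\,\sigma\big(\operatorname{Softmax}(\X\W_{QK}\X^\top)\,\X\W_V\W_{F1}\big)\W_{F2}\W_{o1},
\end{equation}
where $\W_{QK},\W_V\in\mathbb R^{d\times d}$, $\W_{F1}\in\mathbb R^{d\times ud}$, $\W_{F2}\in\mathbb R^{ud\times d}$, $\W_{o1}\in\mathbb R^d$, and $\W_{o2}\in\mathbb R^{L\times n}$.
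\end{definition}

\begin{assumption}\label{ass}
The following bounds hold with positive constants.
\begin{itemize}
\item Input: $\|\X_l\|_2\le b_x$ for every $l$.
\item Weights: the spectral norms of $\W_{QK},\W_V,\W_{F1},\W_{F2}$ are at most $B_{QK},B_V,B_{F1},B_{F2}$, respectively. Moreover, $\|\W_{o1}\|_2\le b_{o1}$, $\|\W_{o2}[:,j]\|_2\le b_{o2}$ for every $j$, and all weight entries lie in $[-w,w]$.
\end{itemize}
\end{assumption}

Let $\F$ be the class of decoders \eqref{eq:ecct} with such weights. Given training inputs $\X^{(1)},\dots,\X^{(m)}$ and independent uniform signs $\xi_i$, its bit-wise Rademacher complexity is
\begin{equation}\label{eq:rad}
R_m(\F[j])=\E_\xi\sup_{f\in\F}\frac1m\sum_{i=1}^m\xi_i\sig\big(f(\X^{(i)})[j]\big).
\end{equation}
Our risk bounds do not use this quantity. We bound it as well because it is what the covering argument of \cite{zhang} estimates.

\subsection{Generalization Bound via Rounding}

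Set
\begin{gather}
D=L+(2u+2)d^2,\qquad B=b_{o1}^2L_\sigma B_{F1}^2B_{F2}^2B_V^2B_{QK}b_x^3w^2,\qquad \Gamma=18\sqrt{md}\,BL^2,\\
\mathcal E=\sqrt{\frac{\log(1/\delta)}{2m}}+12\sqrt{\frac{D\log\Gamma}{m}}.
\end{gather}
The inequality of \cite[Theorem~1]{zhang} is
\begin{equation}\label{eq:target}
\R_\BER(f)-\hat\R_\BER(f)\le\frac4{\sqrt m}+\mathcal E.
\end{equation}
Its right-hand side is defined only for $\Gamma\ge1$, which we assume throughout.

To describe the rounding error, put $\rho_V=B_VB_{F1}$, $\rho_a=B_{F2}b_{o1}$, $\rho_c=\min\{wL,b_{o2}\sqrt L\}$, and
\begin{equation}\label{eq:gamma}
\kappa=B_{QK}b_x^2,\qquad S=\rho_c\rho_a\big(L_\sigma\rho_Vb_x+|\sigma(0)|\sqrt{ud}\big),\qquad\gamma=\frac{6(3+2\kappa)S}{\Gamma^{288}}.
\end{equation}
Here $\kappa$ bounds the attention scores, $S$ bounds the logits, and $288=2\cdot12^2$. The \emph{near-tie fraction} $\hat\tau(f)$ is the fraction of the $mn$ training bits that $f$ decodes correctly with a logit in $[-\gamma,\gamma]$.

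\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For each $f\in\F$, inequality \eqref{eq:target} holds with probability at least $1-\delta$.
\item[(b)] With probability at least $1-\delta$, all $f\in\F$ satisfy
\begin{equation}
\R_\BER(f)-\hat\R_\BER(f)\le\hat\tau(f)+\mathcal E.
\end{equation}
On this event, \eqref{eq:target} holds for every decoder with $\hat\tau(f)\le4/\sqrt m$, however it was trained.
\item[(c)] With probability at least $1-\delta$, all $f\in\F$ satisfy $\R_\soft(f)-\hat\R_\soft(f)\le\gamma/4+\mathcal E$.
\item[(d)] For every training set and every $j$, $R_m(\F[j])\le\gamma/8+12\sqrt{D\log\Gamma/m}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:main}]
A logit depends on at most $D$ real parameters. Rounding them leaves $N\le\Gamma^{288D}$ functions and moves the logit by at most $\gamma/2$. Lemma~\ref{lem:max} bounds the deviations of this finite family by $\mathcal E$. Monotonicity of the loss transfers the bound back to $f$. The full proof is in Appendix~\ref{app:main}.
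\end{proof}

Part (a) is \cite[Theorem~1]{zhang} with its quantifiers in the printed order. It is just Hoeffding's inequality and does not apply to a decoder chosen from the data. The substance lies in (b)--(d), which concern the whole class. To compare them with \cite{zhang}, consider the condition
\begin{equation}\label{eq:dom}
\max\{S,\kappa S\}\le BL^2.
\end{equation}

\begin{corollary}\label{cor}
If \eqref{eq:dom} holds, then $\gamma\le2\Gamma^{-287}/\sqrt m$. Consequently, with probability at least $1-\delta$, the soft BER satisfies \eqref{eq:target} for all $f\in\F$ simultaneously. Moreover,
\begin{equation}\label{eq:radbound}
R_m(\F[j])\le\frac4{\sqrt m}+12\sqrt{\frac{D\log\Gamma}{m}},
\end{equation}
which is the estimate of \cite[Appendix~A]{zhang}.
\end{corollary}

\begin{proof}
We have $6(3+2\kappa)S\le30BL^2\le2\Gamma/\sqrt m$. Now apply (c) and (d), using $\Gamma\ge1$.
\end{proof}

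\begin{remark}
Condition \eqref{eq:dom} is implicit in \cite{zhang}. Appendix~D there uses $\|\sigma(\mathbf M)\|_F\le L_\sigma\|\mathbf M\|_F$, which presupposes $\sigma(0)=0$. Appendix~A there merges the covering numbers by replacing each product of a norm bound and a Lipschitz estimate with $BL^2$. For $\W_V$ and $\W_{QK}$, these products are $(b_{o2}L/\rho_c)S\ge S$ and $(wL^2/\rho_c)\kappa S\ge\kappa S$.
\end{remark}

\subsection{Limits of Uniform Generalization}

Neither the restriction on near-ties in Theorem~\ref{thm:main}(b) nor the hypothesis of Corollary~\ref{cor} can simply be deleted.

\begin{theorem}\label{thm:counter}
There are a code, a memoryless binary-input symmetric-output channel, an embedding, and a $1$-Lipschitz activation with $\sigma(0)=0$ for which the following hold, with $L=3$ and $d=u=1$.
\begin{enumerate}
\item[(a)] Let all constants in Assumption~\ref{ass} equal $1$. With probability tending to one as $m\to\infty$, some $f\in\F$ has $\R_\BER(f)-\hat\R_\BER(f)>1/20$.
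\item[(b)] The same is true of the soft BER for suitable constants that depend on $m$ and satisfy $B=1$.
\end{enumerate}
In both cases $D=7$ and $\Gamma=162\sqrt m$, so the right-hand side of \eqref{eq:target} tends to zero for each fixed $\delta$.
\end{theorem}

\begin{proof}[Proof-Sketch of Theorem~\ref{thm:counter}]
The activation $\frac13t^2\sin(1/t)$ lets one bounded weight memorize the noise in the first bit of every training word, using very small logits. For (b), we amplify these logits and compensate in $B$ by shrinking $B_{QK}$. See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}
The example in (a) satisfies \eqref{eq:dom}, and hence \eqref{eq:radbound}. The step that fails uniformly is therefore \cite[Corollary~1]{zhang}, which bounds the hard-decision gap by the complexity of the real-valued outputs. An error indicator is an affine function of a binary decision, but it is a discontinuous function of the logit.
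\end{remark}

\subsection{Scaling and Insights}

\textbf{Size of the window}: Suppose that $\sigma(0)=0$ and that every constant occurring in $B$ is at least $1$. Then $S\le\kappa S\le BL$ and $\Gamma\ge18$, so Corollary~\ref{cor} gives $2\gamma\le4\cdot18^{-287}<10^{-350}$. A logit counted by $\hat\tau$ is then smaller in magnitude than every positive double-precision number.

\textbf{Leading constant}: The proof works with any $K\ge1$ in place of $\Gamma^{288}$ in \eqref{eq:gamma}. The last term of $\mathcal E$ then becomes $\sqrt{D\log K/(2m)}$. Under \eqref{eq:dom}, the choice $K=\Gamma$ still gives $\gamma\le2/\sqrt m$. Thus the soft-BER and Rademacher bounds of Corollary~\ref{cor} hold with $1/\sqrt2$ in place of $12$.

\textbf{Masked attention}: The proof is unchanged if each softmax row is restricted to a fixed nonempty set of positions. Theorem~\ref{thm:main} therefore also covers parity-check masks. With or without a mask, the sensitivity $(3+2\kappa)S$ grows at most linearly in $L$.

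\section{Conclusion}

One rounding step and Hoeffding's lemma give the single-layer ECCT bound with its original constants. For trained hard-decision decoders, the bound holds once near-ties on the training set are accounted for, and it can fail otherwise. Our counterexample uses an oscillating activation. We have not determined whether the near-tie term can be removed for a particular activation such as ReLU under \eqref{eq:dom}, and we have not treated multi-layer decoders.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Rounding]\label{lem:round}
For every $K\ge1$ there is a set $\mathcal C$ of at most $K^D$ functions, independent of the training set, with the following property. For each $f\in\F$ and each $j$, some $s_j\in\mathcal C$ satisfies
\[
|f(\X)[j]-s_j(\X)|\le3(3+2\kappa)S/K
\]
for all $\X$ allowed by Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
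Put $\mathbf Q=\W_{QK}$, $\mathbf V=\W_V\W_{F1}$, $\mathbf a=\W_{F2}\W_{o1}$, and $\mathbf c=\W_{o2}[:,j]$. The logit \eqref{eq:ecct} equals
\begin{equation}\label{eq:four}
s(\X)=\sum_{t=1}^Lc_t\,\mathbf a^\top\sigma(\mathbf V^\top\mathbf h_t),\qquad\mathbf h_t=\sum_{l=1}^LA_{tl}\X_l,\qquad\mathbf A=\operatorname{Softmax}(\X\mathbf Q\X^\top).
\end{equation}
The four blocks lie in the balls
\[
\|\mathbf Q\|_2\le B_{QK},\qquad\|\mathbf V\|_2\le\rho_V,\qquad\|\mathbf a\|_2\le\rho_a,\qquad\|\mathbf c\|_1\le\rho_c,
\]
whose dimensions sum to $d^2+ud^2+ud+L\le D$. Apply Lemma~\ref{lem:net} to each ball in its own norm. Let $\mathcal C$ consist of the functions \eqref{eq:four} whose blocks lie in the four resulting nets, so that $|\mathcal C|\le K^D$.

Round the blocks one at a time. Each stays in its ball and moves by at most $\epsilon=3/K$ times the radius. Since $\mathbf h_t$ is a convex combination of the $\X_l$, we always have $\|\mathbf h_t\|_2\le b_x$, and hence $\|\sigma(\mathbf V^\top\mathbf h_t)\|_2\le S/(\rho_c\rho_a)$.
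\begin{itemize}
\item Rounding $\mathbf c$ or $\mathbf a$ changes $s$ by at most $\epsilon S$ each, by linearity.
\item Rounding $\mathbf V$ changes $s$ by at most $\rho_c\rho_aL_\sigma(\epsilon\rho_V)b_x\le\epsilon S$.
\item Move $\mathbf Q$ linearly to its rounded value $\mathbf Q'$ in unit time. The scores have derivatives $U_{tl}=\X_t^\top(\mathbf Q'-\mathbf Q)\X_l$, with $|U_{tl}|\le\epsilon\kappa$. The derivative of $A_{tl}$ is $A_{tl}(U_{tl}-\sum_kA_{tk}U_{tk})$, which has magnitude at most $2\epsilon\kappa A_{tl}$. Thus $\mathbf h_t$ moves by at most $2\epsilon\kappa b_x$, and $s$ changes by at most $\rho_c\rho_aL_\sigma\rho_V(2\epsilon\kappa b_x)\le2\epsilon\kappa S$.
\end{itemize}
The four changes sum to at most $(3+2\kappa)\epsilon S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply Lemma~\ref{lem:max} to the single variable $\R_\BER(f)-\hat\R_\BER(f)$. This is allowed because the BER of each word lies in $[0,1]$.

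For the other parts, take $K=\Gamma^{288}$ in Lemma~\ref{lem:round}. The rounding error is at most $\gamma/2$, and
\begin{equation}\label{eq:count}
\sqrt{\frac{\log|\mathcal C|}{2m}}\le12\sqrt{\frac{D\log\Gamma}{m}}.
\end{equation}
Fix a nonincreasing function $\phi:\mathbb R\to[0,1]$, and put $\Delta_{js}=(\E-\hat\E)\,\phi(\z[j]s(\X)-\gamma/2)$ for $s\in\mathcal C$. By Lemma~\ref{lem:max} and \eqref{eq:count}, the event $\frac1n\sum_j\max_s\Delta_{js}\le\mathcal E$ has probability at least $1-\delta$.

Given $f\in\F$, write $\mu_j=\z[j]f(\X)[j]$ and take $s_j$ from Lemma~\ref{lem:round}. Monotonicity gives
\[
\phi(\mu_j)\le\phi\big(\z[j]s_j(\X)-\gamma/2\big)\le\phi(\mu_j-\gamma).
\]
Apply $\E$ to the first inequality and $\hat\E$ to the second. On the event above, every $f\in\F$ therefore satisfies
\begin{equation}\label{eq:master}
\frac1n\sum_{j=1}^n\E\,\phi(\mu_j)\le\frac1n\sum_{j=1}^n\hat\E\,\phi(\mu_j-\gamma)+\mathcal E.
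\end{equation}

For (b), take $\phi(t)=\mathbb I(t\le0)$. A wrong bit has $\mu_j\le0$, so the left side of \eqref{eq:master} is at least $\R_\BER(f)$. A correct bit has $\mu_j=|f(\X)[j]|$, so the right side equals $\hat\R_\BER(f)+\hat\tau(f)+\mathcal E$.

For (c), take $\phi(t)=\sig(-t)$ and use $\phi(t-\gamma)\le\phi(t)+\gamma/4$.

For (d), subtracting $\frac12$ from the sigmoid does not change \eqref{eq:rad}, since $\E\xi_i=0$. Replacing the logit by $s_j$ costs at most $\gamma/8$. Hence
\[
R_m(\F[j])\le\frac\gamma8+\E_\xi\max_{s\in\mathcal C}\frac1m\sum_{i=1}^m\xi_i\Big(\sig\big(s(\X^{(i)})\big)-\frac12\Big).
\]
For each $s$, the summands are independent, have mean zero, and lie in $[-\frac12,\frac12]$. The expectation bound of Lemma~\ref{lem:max}, together with \eqref{eq:count}, gives (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We use Kronecker's theorem \cite[Ch.~XXIII]{hardy}: if $\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$, then for every $\lambda_0$ the points $(\lambda\alpha_1,\dots,\lambda\alpha_m)$ with real $\lambda\ge\lambda_0$ are dense modulo $2\pi$.

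Take the repetition code with $\mathbf H=[1\ \ 1]$, so that $n=2$ and $L=3$. Let the channel be $\y[j]=\mathbf x^s[j]\,\z[j]\,G_j$, where $G_j$ is uniform on $(0,1)$ and $\z[j]\in\{\pm1\}$ equals $-1$ with probability $1/4$. These four variables are independent of one another and of the codeword. Let $d=u=1$ and $\W_{emb}=(1,0,0)^\top$, so that $\X=(G_1,0,0)^\top$. Since $\X$ is independent of $\z$, every decoder satisfies
\begin{equation}\label{eq:lower}
\R_\BER(f)\ge\tfrac14,\qquad\R_\soft(f)\ge\tfrac14.
\end{equation}
Let $\sigma(t)=\frac13t^2\sin(1/t)$, with $\sigma(0)=0$. This function is continuous, and $|\sigma'(t)|=\frac13|2t\sin(1/t)-\cos(1/t)|\le1$ for $t\ne0$. It is therefore $1$-Lipschitz.

For $v\in(0,1]$ and $\beta\ge1$, define $f_{v,\beta}$ by
\[
\W_{QK}=0,\quad\W_V=v,\quad\W_{F1}=\W_{F2}=1,\quad\W_{o1}=\beta,\quad\W_{o2}[:,1]=\W_{o2}[:,2]=(1,0,0)^\top.
\]
Its attention is uniform, and both logits equal $\beta\sigma(vG_1/3)$. They have the sign of $\sin(\lambda/G_1)$, where $\lambda=3/v$ ranges over $[3,\infty)$.

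The $m$ training values of $1/G_1$ have a joint density, so they are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, there is then a $v$ for which both logits are nonzero and have the sign $\z[1]$ on every training word. For this $v$,
\[
\hat\R_\BER(f_{v,\beta})=T_m,\qquad\text{where }T_m=\tfrac12\hat\E\,\mathbb I(\z[1]\ne\z[2]).
\]
By the law of large numbers, $T_m\to3/16$ in probability, so $\Pr(T_m<1/5)\to1$. When all constants equal $1$, we have $f_{v,1}\in\F$. Together with \eqref{eq:lower}, this proves (a).

For (b), fix $m$. Let $\Omega_M$ be the event that $\hat\R_\soft(f_{v,\beta})<1/5$ for some $v\in(0,1]$ and $\beta\in[1,M]$. For the $v$ chosen above, $\hat\R_\soft(f_{v,\beta})\to T_m$ as $\beta\to\infty$. The events $\Omega_M$ increase with $M$, and their union contains $\{T_m<1/5\}$ up to a null set. We can therefore choose a deterministic $M=M(m)\ge1$ with $\Pr(\Omega_M)\ge\Pr(T_m<1/5)-1/m$.

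Set $b_{o1}=w=M$ and $B_{QK}=M^{-4}$, and leave the other constants equal to $1$. Then $B=1$, and $\F$ contains every $f_{v,\beta}$ with $\beta\le M$. Together with \eqref{eq:lower}, this proves (b). \qed

\end{document}
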